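# MARKOV CHAINS WITH RARE TRANSITIONS AND CHANGING STRUCTURE

Claude

*Autonomous unpublished manuscript*

We study $N$-state Markov chains whose transition matrix changes arbitrarily from step to step, except that each matrix agrees entrywise, up to a factor $K$, with some matrix preserving a common distribution $\pi$. Started from $\pi$, such a chain gives each state $j$ a probability between $K^{-(2^N-2)}\pi_j$ and $K^{2^{N-1}-1}\pi_j$ at all times. We construct examples showing that the upper constant is exact and that the lower exponent is optimal. The probability of having left a set is estimated by a minimum cut, within a factor whose worst case has order $2^N$ for $K=1$ and is doubly exponential in $N$ for $K>1$. When the ratios of the equilibrium weights change monotonically, we obtain a necessary and sufficient condition for the probability of a state to vanish. It applies to simulated annealing with changing neighborhoods.

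**1. Introduction.** Tsitsiklis [17] showed that a nonstationary Markov chain can be analyzed from the orders of magnitude $\epsilon^{\alpha_{ij}}$ of its transition probabilities, even if the accompanying constants fluctuate. He assumed that the exponents, which he called the structure of the chain, stay fixed. Our purpose is to find how far this assumption can be relaxed, and at what cost.

Suppose that the holding probabilities are bounded away from zero. We show that an equilibrium estimate $P(X(t)=j)\asymp\epsilon^{W(j)}$ which is valid for each structure in a family remains valid under arbitrary switching within that family. The cost is in the constants. A factor $K$ of uncertainty in the transition probabilities of an irreducible stationary chain moves its equilibrium by a factor of at most $K^{N-1}$. Under switching, the worst possible increase is exactly $K^{2^{N-1}-1}$. Our estimates come from a Lyapunov function with one breakpoint for each subset of the state space. The matching example comes from a recursion in which each additional state squares the available bias.

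In §2 we prove the equilibrium estimates and their optimality. In §3 we estimate escape probabilities by minimum cuts, and give examples limiting the accuracy of such estimates. In §4 we let the equilibrium change and characterize convergence of annealing algorithms whose structure depends on time. Earlier work is discussed at the ends of §2 and §4.

**2. Chains with an approximate common equilibrium.** Let $S=\{1,\dots,N\}$, $N\ge2$, and put
$$M=2^N-2 .$$
The chain $X$ has one-step matrices $P_t=(q_{ij}(t))$, and $p_{ij}(s,t)=P(X(t)=j\mid X(s)=i)$. For positive weights $\pi$, not necessarily normalized, we write $\pi(A)=\sum_{i\in A}\pi_i$ and $\pi(f)=\sum_i\pi_if(i)$. Given also a stochastic matrix $P$, we let
$$F(A,B)=\sum_{i\in A,\ j\in B}\pi_iP(i,j).$$

For $K\ge1$, let $\mathcal P(\pi,K)$ be the set of stochastic matrices $P$ for which there exist $a>0$ and a stochastic matrix $R$ with
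$$\pi R=\pi,\qquad aR(i,j)\le P(i,j)\le KaR(i,j),\quad\forall i,j. \tag{2.1}$$
Both $a$ and $R$ may depend on $P$. We do not assume irreducibility, aperiodicity or reversibility. The following test for membership is often convenient.

LEMMA 2.1. *Suppose that $P(i,i)\ge\delta>0$ for all $i$ and that, for some $K_0\ge1$,*
$$F(A,A^c)\le K_0F(A^c,A),\quad\forall A\subset S. \tag{2.2}$$
*Then $P\in\mathcal P(\pi,2K_0/\delta)$.*

PROOF. Hoffman's theorem (see [6]) states that a circulation exists between given lower and upper arc bounds if, for every set, the lower bounds on the outgoing arcs sum to at most the upper bounds on the incoming arcs. Hence there is a circulation $C$ with $\pi_iP(i,j)\le C_{ij}\le K_0\pi_iP(i,j)$ for $i\ne j$. Put $R(i,j)=C_{ij}/(2K_0\pi_i)$ for $i\neq j$, and complete the rows by diagonal entries, which lie in $[1/2,1]$. Then $\pi R=\pi$ and $\delta R\le P\le2K_0R$. ■

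We now define the Lyapunov function. Fix $L\ge K$ and let $\gamma=L^{-M}$. Let $n(y)$ be the number of nonempty proper subsets $A$ of $S$ with $\pi(A)<y$. For $x\ge0$ and $f:S\to[0,\infty)$, let
$$G(x)=\int_0^xL^{-n(y)}\,dy,\qquad \Phi(f)=\int_0^\infty G(\pi\{f>\theta\})\,d\theta .$$
The function $G$ is concave and piecewise linear, with slopes in $[\gamma,1]$. Consequently,
$$\gamma\,\pi(f-g)\le\Phi(f)-\Phi(g)\le\pi(f-g),\qquad\text{if }0\le g\le f. \tag{2.3}$$
For $0\le m\le\pi(S)$, let $\Psi_m$ be the set of functions $\psi:S\to[0,1]$ with $\pi(\psi)=m$. Placing $\psi$ on the largest values of $f$, we see that
$$\int_0^\infty\min\{m,\pi\{f>\theta\}\}\,d\theta=\max_{\psi\in\Psi_m}\pi(\psi f). \tag{2.4}$$
On $[0,\pi(S)]$, $G$ is a nonnegative combination of the functions $\min\{m,x\}$. By (2.4), $\Phi$ is therefore subadditive and positively homogeneous. Finally, for $u,v\ge0$, let
$$D(v,u)=\sum_{i,j}\pi_iP(i,j)\,(v(i)-u(j))_+=\int_0^\infty F(\{v>\theta\},\{u>\theta\}^c)\,d\theta. \tag{2.5}$$

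LEMMA 2.2. *If $P\in\mathcal P(\pi,K)$, $u\ge0$ and $0\le v\le Pu$, then*
$$\Phi(v)+\frac{\gamma(L-K)}{2K}\,D(v,u)\le\Phi(u). \tag{2.6}$$

PROOF. The left-hand side is nondecreasing in $v$, so we may take $v=Pu$. It is then subadditive and positively homogeneous in $u$. We can write $u=\sum c_k1_{B_k}$ with $c_k\ge0$ and nested sets $B_k$, and then $\Phi(u)=\sum c_k\Phi(1_{B_k})$. Thus it suffices to treat $u=1_B$. The cases $B=\emptyset$ and $B=S$ are trivial.

Let $m=\pi(B)$. For $h:S\to[0,1]$, define
$$I_+(h)=\int_0^1(\pi\{h>\theta\}-m)_+\,d\theta=\min_{\psi\in\Psi_m}\pi((1-\psi)h),$$
$$I_-(h)=\int_0^1(m-\pi\{h>\theta\})_+\,d\theta=\min_{\psi\in\Psi_m}\pi(\psi(1-h)).$$
The second expressions follow from (2.4), and the same $\psi$ attains both minima. Also, $I_+(h)-I_-(h)=\pi(h)-m$.

Let $f=P1_B$ and $g=R1_B$, with $R$ as in (2.1). We have $\pi(g)=m$, $f\le Kag$ and $1-f\ge a(1-g)$. Hence
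$$I_+(f)\le KaI_+(g)=KaI_-(g)\le KI_-(f). \tag{2.7}$$
Let $\sigma\ge\gamma$ be the right derivative of $G$ at $m$. Since $n$ jumps at $m=\pi(B)$, the left derivative is at least $L\sigma$. By concavity,
$$G(x)-G(m)\le\sigma(x-m)_+-L\sigma(m-x)_+ .$$
We substitute $x=\pi\{f>\theta\}$ and integrate over $[0,1]$ to obtain
$$\Phi(f)-\Phi(1_B)\le\sigma\,(I_+(f)-LI_-(f))\le-\gamma(L-K)I_-(f).$$
On the other hand, $f(1-f)\le(1-\psi)f+\psi(1-f)$ for every $\psi\in\Psi_m$. Therefore
$$D(f,1_B)=\pi(f(1-f))\le I_+(f)+I_-(f)\le2KI_-(f),$$
and (2.6) follows. ■

PROPOSITION 2.1. *Let $\pi$ be a positive probability vector. If $X(0)$ has distribution $\pi$ and $P_t\in\mathcal P(\pi,K)$ for every $t$, then*
$$K^{-(2^N-2)}\,\pi_j\le P(X(t)=j)\le K^{2^{N-1}-1}\,\pi_j,\qquad\forall j,\ \forall t\ge0. \tag{2.8}$$

PROOF. Take $L=K$. Concavity gives $G(x)\ge xG(1)$ on $[0,1]$, so that $\Phi(f)\ge G(1)\pi(f)$. We apply this to $f=P_0\cdots P_{t-1}1_B$ and use Lemma 2.2 repeatedly. This yields
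$$P(X(t)\in B)\le G(\pi(B))/G(1).$$
Pairing each set with its complement shows that $n(y)+n(1-y)=M$ for all but finitely many $y\in[0,1]$. Thus $\int_0^1n(y)\,dy=M/2$, and Jensen's inequality gives $G(1)\ge K^{-M/2}$. The choice $B=\{j\}$ now proves the upper bound. The choice $B=S\setminus\{j\}$, together with $G(1)\le1$, gives
$$P(X(t)=j)\ge G(1)-G(1-\pi_j)\ge K^{-M}\pi_j.\qquad■$$

Neither exponent in (2.8) can be improved.

PROPOSITION 2.2. *Let $K>1$.*

(i) *For every $\lambda<K^{2^{N-1}-1}$ there is a chain as in Proposition 2.1 with $P(X(t)=j)>\lambda\pi_j$ for some $j,t$. Each of its matrices moves mass between two states only, has diagonal entries at least $1/2$, and is reversible for a measure lying between $\pi$ and $K\pi$.*

(ii) *For $\pi_i=2^{i-1}/(M+1)$ there is a chain as in Proposition 2.1 with*
$$P(X(M)=1)=\prod_{k=1}^M\frac{k}{k+K}\le(M+1)!\,K^{-M}\pi_1 .$$

PROOF. (i) Given a mass vector $\mu$, call $\ell_x=\mu_x/\pi_x$ the *level* of $x$. We start from $\mu=\pi$, and normalization may be ignored. A *$K$-move from $x$ to $y$* redistributes the mass of $\{x,y\}$ so that $\ell_y=K\ell_x$, and leaves the other states alone.

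Consider the matrix whose only nonzero off-diagonal entries are
$$P(x,y)=\frac{c\sqrt K}{\pi_x},\qquad P(y,x)=\frac{c}{\sqrt K\,\pi_y}.$$
For small $c>0$ it satisfies (2.1) with $a=K^{-1/2}$, $R(x,y)=c/\pi_x$ and $R(y,x)=c/\pi_y$. It has the three properties listed in (i), and its powers converge to the $K$-move. It therefore suffices to reach a level above $\lambda$ by finitely many $K$-moves. We prove that this is possible by induction on $N$, for all $K>1$ simultaneously. For $N=1$ no move is needed.

By the induction hypothesis, there are weights on $N-1$ states and a finite sequence of $K^2$-moves which bring some state $j$ to a level above $\lambda/K$. This is because
$$\lambda/K<K^{2^{N-1}-2}=(K^2)^{2^{N-2}-1}.$$
Add a state $z$ of weight $\eta$. To imitate a $K^2$-move from $x$ to $y$, alternate the $K$-moves from $x$ to $z$ and from $z$ to $y$. Their product is irreducible and aperiodic on $\{x,z,y\}$ and preserves $(\pi_x,K\eta,K^2\pi_y)$. Its powers thus converge to the redistribution of mass in these proportions. As $\eta\to0$, this leaves no mass at $z$ and acts on $x,y$ as the $K^2$-move.

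It follows that, with $\eta$ small and sufficiently many alternations, the final masses of the old states are as close as we wish to their former values. A last $K$-move from $j$ to $z$ gives $z$ the level $K(\mu_j+\mu_z)/(\pi_j+K\eta)$. For small $\eta$ this exceeds $\lambda$.

(ii) For $1\le k\le M+1$, let $B_k$ be the set of weight $k/(M+1)$ given by the binary expansion of $k$. In particular, $B_1=\{1\}$ and $B_{M+1}=S$. For $k\le M$, define $R_k$ as follows. From a state in $B_{k+1}$, move into $B_k$ with probability $k/(k+1)$, and into $B_k^c$ otherwise. From any other state, move into $B_k^c$. Within the selected set, choose the new state in proportion to $\pi$. Under $\pi$, the mass sent into $B_k$ is $\pi(B_k)$, so $\pi R_k=\pi$.

Now replace the probability $k/(k+1)$ by $k/(k+K)$. Each entry is multiplied by $a$, $1$ or $Ka$, where $a=(k+1)/(k+K)\le1\le Ka$. The new matrix thus lies in $\mathcal P(\pi,K)$. Apply these matrices in the order $k=M,M-1,\dots,1$. At each step $B_k$ can be entered only from $B_{k+1}$, which gives the stated product. ■

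REMARK. Suppose that all diagonal entries of $P$ are at least $1/2$. Then $\psi=1_B$ is optimal for $f=P1_B$, so $I_+(f)=F(B^c,B)$ and $I_-(f)=F(B,B^c)$. The proof of Lemma 2.2 used (2.1) only through (2.7). Hence (2.8) also holds for sequences of such matrices which satisfy (2.2) with $K_0=K$. This includes those in which each matrix has an invariant measure between $\pi$ and $K\pi$. By Proposition 2.2(i), the upper constant is exact for that class as well.

We now return to orders of magnitude. A *structure* is an array $\mathcal A=(\alpha_{ij})$ with entries in $[0,\infty]$, and $\epsilon^\infty=0$. Given $W:S\to\mathbb R$, call $\mathcal A$ *$W$-balanced* if
$$\min_{i\in A,\ j\notin A}\{W(i)+\alpha_{ij}\}=\min_{i\notin A,\ j\in A}\{W(i)+\alpha_{ij}\},\qquad\forall A\subset S.$$
These are order balance equations of the kind used in [5]. We consider chains satisfying
$$C_1\epsilon^{\alpha_{ij}(t)}\le q_{ij}(t)\le C_2\epsilon^{\alpha_{ij}(t)},\qquad\forall i,j,t. \tag{2.9}$$

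COROLLARY 2.1. *Let $0<C_1\le1/N$, $C_2\ge1$ and $\min W=0$. Let $\mathcal F$ be a family of structures with $\alpha_{ii}=0$ for all $i$. The following are equivalent.*

(i) *Every member of $\mathcal F$ is $W$-balanced.*

(ii) *There are $D_1,D_2>0$ such that $D_1\epsilon^{W(j)}\le P(X(t)=j)\le D_2\epsilon^{W(j)}$ for all $j,t$, all $\epsilon\in(0,1)$, and all chains which satisfy (2.9) with every $\mathcal A(t)\in\mathcal F$ and start from $\pi\propto\epsilon^W$.*

PROOF. Under (i), Lemma 2.1 applies with $\delta=C_1$ and $K_0=N^2C_2/C_1$. Proposition 2.1 then gives (ii).

Conversely, fix $\mathcal A\in\mathcal F$ and take the stationary chain with $q_{ij}=\epsilon^{\alpha_{ij}}/N$ for $i\ne j$. The Cesàro limit of its distributions is invariant and obeys the bounds in (ii). Its flows into and out of any set are equal. Letting $\epsilon\to0$ gives (i). ■

The condition $\alpha_{ii}=0$ cannot be omitted. Following [13], alternate the matrices $\left(\begin{smallmatrix}0&1\\1/2&1/2\end{smallmatrix}\right)$ and $\left(\begin{smallmatrix}1/2&1/2\\1&0\end{smallmatrix}\right)$. Both structures are balanced for $W=0$, but $P(X(2t)=2)\to0$.

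We now compare these results with earlier ones. For a single irreducible matrix, the factor $K^{N-1}$ follows from the Markov chain tree formula; see [12, 15] for entrywise perturbation theory. Saloff-Coste and Zúñiga [13] call bounds such as (2.8) stability, and ask when they hold for time-varying perturbations of a chain.

With uniform $\pi$, (2.2) is the cut-balance condition of Hendrickx and Tsitsiklis [9] and of Touri and Nedić [16]. The latter show that, for diagonals bounded below, it yields a sequence of distributions bounded away from zero. Applied to nonuniform weights, their result gives constants that depend on $\max\pi_i/\min\pi_i$. For rare transitions this ratio is unbounded. We know of no earlier bound for changing structures that is uniform in $\pi$.

Our $\Phi$ is a weighted extension of the geometrically weighted sums of ordered coordinates used in [9], and (2.4) is the curve of Lovász and Simonovits [10]. The sums of the terms $D$ that appear below are related to Chazelle's total energy [4].

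**3. Escape probabilities and minimum cuts.** For a fixed structure, [17] estimates multistep transition probabilities by solving shortest path problems. For changing structures, the example closing §4 shows that one-step estimates need not control the fate of the chain. With a common equilibrium, however, they do determine the probability of having left a set.

Fix $\pi$ and $T\ge1$, and let $F_t,D_t$ denote $F,D$ for the matrix $P_t$. Define
$$E(A,T)=\sum_{i\in A,\ j\notin A}\pi_i\,p_{ij}(0,T),\qquad \operatorname{cut}(A,T)=\min\sum_{t=0}^{T-1}F_t(A_t,A_{t+1}^c).$$
The minimum is over all sequences of sets with $A_0=A_T=A$.

Form the network with an arc of capacity $\pi_iq_{ij}(t)$ from $(i,t)$ to $(j,t+1)$, including the case $i=j$. By the max-flow min-cut theorem [6], $\operatorname{cut}(A,T)$ is the value of a maximum flow from $A\times\{0\}$ to $A^c\times\{T\}$. Changing the capacities by bounded factors changes this value by a bounded factor.

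PROPOSITION 3.1. *If $P_t\in\mathcal P(\pi,K)$ for all $t$, then for all $A$ and $T$,*
$$\frac{\operatorname{cut}(A,T)}{6MK^M}\le E(A,T)\le K^{M/2}\operatorname{cut}(A,T).$$

PROOF. Normalize $\pi$ and let $X(0)$ have distribution $\pi$. If $X(0)\in A$ and $X(T)\notin A$, then $X(t)\in A_t$ and $X(t+1)\notin A_{t+1}$ for some $t$. The upper bound follows from a union bound and (2.8).

For the lower bound, take $L=K(1+1/M)$, so that $1/\gamma\le eK^M$. Let $u_T=1_A$ and $u_t=P_tu_{t+1}$. Write $E=E(A,T)=\pi(1_A(1-u_0))$. By (2.3),
$$\Phi(1_A)-\Phi(u_0)\le\Phi(1_A)-\Phi(1_Au_0)\le E.$$
Summing (2.6) over $t$ gives
$$\sum_{t<T}D_t(u_t,u_{t+1})\le2eMK^ME .$$
Replacing $u_0$ by $1_A$ increases the sum by at most $E$. After this replacement, the sets $A_t=\{u_t>\theta\}$ are admissible for every $\theta\in(0,1)$. By (2.5), $\operatorname{cut}(A,T)\le(1+2eMK^M)E\le6MK^ME$. ■

The next result shows that the order $2^N$ is correct for $K=1$. For $K>1$ it determines the exponents to within a factor of about two, a gap which we do not close.

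PROPOSITION 3.2. (i) *For every $\lambda<2^{N-2}$ there are weights $\pi$ and $\pi$-reversible matrices $P_t$ such that $\operatorname{cut}(\{1\},T)>\lambda E(\{1\},T)$ for some $T$.*

(ii) *Let $K>1$, $N\ge3$ and $M'=2^{N-1}-2$. Among the chains of Proposition 3.1, the ratio $E/\operatorname{cut}$ can exceed any number below $K^{M'/2}$. It can also be positive and at most $(M'+1)!\,K^{-M'}$.*

PROOF. An *exchange of size $c$* between $x$ and $y$ is the matrix whose only nonzero off-diagonal entries are $P(x,y)=c/\pi_x$ and $P(y,x)=c/\pi_y$.

(i) We prove the following by induction on $N$. For every $\delta\in(0,1/2)$ and $\lambda<2^{N-2}$, there are a finite sequence of exchanges and a flow from $(1,0)$ to $(2,T)$, of value greater than $\lambda E(\{1\},T)$, such that:

(a) every exchange has $c\le\delta\min\{\pi_x,\pi_y\}$;

(b) the flow through each node $(x,t)$ is at most $\delta\pi_x$;

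(c) at each step the flow uses at most one off-diagonal arc, and respects its capacity.

By (a) and (b), such a flow also respects the diagonal capacities. For $N=2$, one small exchange suffices.

Take an example on $N-1$ states for $\delta/2$ and $\lambda/2$, and add a state $z$ of weight $\eta$. Consider an old exchange of size $c$, which carries a flow $w\in[0,c]$ from $x$ to $y$. Let $\kappa=1/\pi_x+1/\pi_y$, and define $b$ by $e^{-b\kappa/2}=1-c\kappa$. Then $b\ge2c$. Replace the exchange by $n$ repetitions of a pair of exchanges of size $b/n$, the first between $x$ and $z$ and the second between $z$ and $y$.

Double the entire flow, sending $2w/n$ through $z$ in each pair. Within a block, the flow through each old state is monotone in time. Thus (a)–(c) hold for large $n$.

It remains to check that $E$ hardly changes. Start with mass $\pi_1$ at state 1 and none elsewhere. Then $E=\pi_1-\mu_1(T)$, and all levels stay in $[0,1]$. As $n\to\infty$, a block converges to the mass-preserving evolution, over one unit of time, given by
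$$\dot\mu_x=b(\ell_z-\ell_x),\qquad\dot\mu_y=b(\ell_z-\ell_y).$$
Since $0\le\mu_z\le\eta$, the sum $\mu_x+\mu_y$ changes by at most $\eta$. Moreover, $\dot\mu_x-\dot\mu_y=b(\ell_y-\ell_x)$. As $\eta\to0$, we therefore obtain
$$\dot\mu_x=-\dot\mu_y=\tfrac b2(\ell_y-\ell_x).$$
This multiplies $\ell_x-\ell_y$ by $e^{-b\kappa/2}=1-c\kappa$, exactly as the old exchange did. Choosing $\eta$ small and then $n$ large completes the induction.

(ii) Run either example of Proposition 2.2 on a set $A$ of $N-1$ states, leaving the remaining state isolated. Let $j$ be the state of extreme final level $\ell_j>0$. Finish with an exchange of size $c$ between $j$ and the remaining state, with $c$ smaller than all other positive capacities. Then $E=c\ell_j$. The constant sequence $A_t=A$ has cost $c$, and every admissible sequence has positive cost because $E>0$. Hence $\operatorname{cut}=c$. ■

**4. Simulated annealing with changing neighborhoods.** We now allow positive weights $\pi_t$ that depend on time, under two assumptions.

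*Assumption EQ.* There is some $K$ such that $P_t\in\mathcal P(\pi_t,K)$ for all $t$.

*Assumption BV.* For all $i,j$, the sequence $\pi_t(i)/(\pi_t(i)+\pi_t(j))$ has finite total variation.

Assumption BV holds whenever each ratio $\pi_t(j)/\pi_t(i)$ is eventually monotone. It places no restriction on the speed of cooling.

Fix a state $i$. Let $\rho_t=\pi_t/\pi_t(i)$, and let $U_i$ be the set of $j$ for which $\rho_t(j)$ is bounded. By BV, $\rho_t(j)$ has finite total variation for $j\in U_i$, and tends to infinity otherwise. A *trap for $i$* is a sequence of sets $A_t\subset U_i$, infinitely many of which contain $i$, such that
$$\sum_{t=0}^\infty\ \sum_{x\in A_t,\ y\notin A_{t+1}}\rho_t(x)\,q_{xy}(t)<\infty. \tag{4.1}$$
The existence of a trap depends only on the orders of magnitude of the weights and the transition probabilities.

PROPOSITION 4.1. *Let Assumptions EQ and BV hold.*

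(i) *If $i$ has no trap, then $\lim_{t\to\infty}p_{xi}(s,t)=0$ for all $x,s$.*

(ii) *If $i$ has a trap, then $\limsup_{t\to\infty}p_{xi}(s,t)>0$ for some $x,s$. If also $\inf_tq_{ii}(t)>0$, then $\inf_tp_{ii}(0,t)>0$.*

PROOF. Let $L=2K$, and form $n_t,G_t,\Phi_t,F_t,D_t$ with the weights $\rho_t$. Put $b=\sup_t\rho_t(U_i)$. We need two lemmas.

LEMMA 4.1. *There is a summable sequence $\eta_t$ such that $|\Phi_t(f)-\Phi_{t+1}(f)|\le\eta_t$ whenever $0\le f\le1_{U_i}$.*

PROOF. For large $t$, a set not contained in $U_i$ has weight greater than $b$, and so does not affect $n_t$ on $[0,b]$. The weight of any other set changes in one step by at most
$$\Delta_t=\sum_{j\in U_i}|\rho_t(j)-\rho_{t+1}(j)|.$$
Thus $n_t=n_{t+1}$ on $[0,b]$ outside a set of measure at most $M\Delta_t$, and $|G_t-G_{t+1}|\le M\Delta_t$ on $[0,b]$. Since $G_t$ is 1-Lipschitz, we may take $\eta_t=(M+1)\Delta_t$. For the finitely many remaining $t$, take $\eta_t=b$. ■

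Suppose that $0\le v_t\le1_{U_i}$ for $s\le t\le T$, and that $v_t\le P_tv_{t+1}$ for $s\le t<T$. Lemmas 2.2 and 4.1 give
$$\Phi_s(v_s)+\frac\gamma2\sum_{t=s}^{T-1}D_t(v_t,v_{t+1})\le\Phi_T(v_T)+\sum_{t\ge s}\eta_t. \tag{4.2}$$

LEMMA 4.2. *If $x\notin U_i$, then $\lim_{s\to\infty}\sup_{T\ge s}p_{xi}(s,T)=0$.*

PROOF. The relation $\pi_t(y)/\pi_t(x)\to\infty$ is a strict partial order on $S$, and every $y\notin U_x$ also lies outside $U_i$. By induction along this order, we may assume the conclusion for all $y\notin U_x$.

Fix $\zeta>0$ and put $v_t(y)=(p_{yi}(t,T)-\zeta)_+$. Convexity gives $v_t\le P_tv_{t+1}$. For large $s$, these functions vanish outside $U_x$ whenever $s\le t\le T$. We apply (4.2) and (2.3), with $x$ as the reference state in place of $i$. Since $v_T\le1_{\{i\}}$, we get
$$\gamma\,(p_{xi}(s,T)-\zeta)_+\le\frac{\pi_T(i)}{\pi_T(x)}+\sum_{t\ge s}\eta_t .$$
The right-hand side tends to zero as $s\to\infty$, uniformly in $T\ge s$. Since $\zeta$ is arbitrary, the lemma follows. ■

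We prove (i) by contraposition. Suppose that $p_{xi}(s,T_k)\to\beta>0$ along some sequence $T_k\to\infty$. After passing to a subsequence, the limits $h_t(y)=\lim_kp_{yi}(t,T_k)$ exist for all $y,t$. They satisfy $h_t=P_th_{t+1}$.

Start the chain from $x$ at time $s$. Then $Z_t=h_t(X(t))$ is a bounded martingale of mean $\beta$, so it converges in $L^1$. For fixed $t\ge s$,
$$\lim_k\mathbb E\big[Z_t1_{\{X(T_k)=i\}}\big]=\mathbb E[Z_t^2]\ge\beta^2 .$$
Letting $t\to\infty$ and using the $L^1$ convergence, we obtain
$$\liminf_k\mathbb E\big[Z_{T_k}1_{\{X(T_k)=i\}}\big]\ge\beta^2 .$$
This expectation equals $h_{T_k}(i)\,p_{xi}(s,T_k)$. Hence $\liminf_kh_{T_k}(i)\ge\beta$.

By Lemma 4.2, the functions $v_t=(h_t-\beta/3)_+$ vanish outside $U_i$ from some time $t_0$ on. They satisfy $v_t\le P_tv_{t+1}$ and $\Phi_T(v_T)\le b$ for $T\ge t_0$. Thus (4.2) gives $\sum_{t\ge t_0}D_t(v_t,v_{t+1})<\infty$. By (2.5), there is some $\theta\in(0,\beta/3)$ for which the sets $A_t=\{v_t>\theta\}$ satisfy (4.1); here we put $A_t=\emptyset$ for $t<t_0$. Since $i\in A_{T_k}$ for large $k$, these sets form a trap.

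We turn to (ii). Let $(A_t)$ be a trap, and put
$$c_t=F_t(A_t,A_{t+1}^c),\qquad e_s=\sum_{t\ge s}(c_t+\eta_t).$$
Then $e_s\to0$. Suppose that $0\le z_t\le1$ and $z_t=P_tz_{t+1}$ for $s\le t<T$. The functions $w_t=1_{A_t}z_t$ satisfy
$$w_t\le P_tw_{t+1}+1_{A_t}P_t1_{A_{t+1}^c}.$$
By (2.3) and Lemma 2.2, $\Phi_t(w_t)\le\Phi_t(w_{t+1})+c_t$. With Lemma 4.1, this yields
$$\Phi_s(w_s)\le\Phi_T(w_T)+e_s. \tag{4.3}$$
The choice $z_t\equiv1$ shows that the bounded sequence $g_t=\Phi_t(1_{A_t})$ satisfies $g_s\le g_T+e_s$ for $T\ge s$. It therefore converges. Fix $s$ such that $e_s+|g_T-g_s|\le\gamma/2$ for all $T\ge s$.

Now take $T\ge s$ with $i\in A_T$, and let $z_t(y)=1-p_{yi}(t,T)$. Then $w_T=1_{A_T\setminus\{i\}}$, so $\Phi_T(w_T)\le g_T-\gamma$. From (2.3) and (4.3),
$$\sum_{x\in A_s}\rho_s(x)\,p_{xi}(s,T)\ge g_s-\Phi_s(w_s)\ge\gamma/2. \tag{4.4}$$
This holds for infinitely many $T$, which proves the first assertion.

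Finally, suppose that $q_{ii}(t)\ge\delta>0$. Each $t$ with $i\in A_t\setminus A_{t+1}$ contributes at least $\delta$ to (4.1), so $i\in A_t$ for all large $t$. We may intersect each $A_t$ with $\{y:p_{iy}(0,t)>0\}$, since this neither removes $i$ nor increases the sum in (4.1). Then $p_{ix}(0,s)>0$ for all $x\in A_s$, and (4.4) bounds $p_{ii}(0,T)$ away from zero for large $T$. For the remaining $T$, we use $p_{ii}(0,T)\ge\delta^T$. ■

COROLLARY 4.1. *Let $\epsilon(t)\in(0,1)$ be nonincreasing with limit zero. Suppose that (2.9) holds with $\epsilon=\epsilon(t)$, and that each $\mathcal A(t)$ is $W$-balanced and has zero diagonal. Then $P(X(t)=i)\to0$ from every initial state if and only if*
$$\sum_t\epsilon(t)^{d_t}=\infty,\qquad\text{where}\quad d_t=\min_{x\in A_t,\ y\notin A_{t+1}}\{W(x)+\alpha_{xy}(t)\}-W(i), \tag{4.5}$$
*for every sequence of sets with $i\in A_t\subset\{x:W(x)\ge W(i)\}$.*

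PROOF. Take $\pi_t=\epsilon(t)^W$. Then BV holds, EQ follows from Lemma 2.1, and $U_i=\{x:W(x)\ge W(i)\}$. The sums in (4.1) and (4.5) are comparable. A trap contains $i$ at all large times, and changing finitely many sets does not affect summability. ■

Consider annealing for a cost function $J$, with the moves available at time $t$ forming an undirected graph $\Gamma_t$. Thus $\alpha_{xx}(t)=0$, $\alpha_{xy}(t)=(J(y)-J(x))_+$ on the edges of $\Gamma_t$, and all other exponents are infinite. These structures are $J$-balanced. Following Hajek [8], the *depth* of $i$ in a graph is the least $h$ such that some path leads from $i$ to a state of lower cost without exceeding the cost $J(i)+h$. It is infinite if no state of lower cost can be reached.

COROLLARY 4.2. *Under the assumptions of Corollary 4.1, the following hold for these structures.*

(i) *If $P(X(t)=i)\to0$ from every initial state, this remains true when arbitrary edges are added at arbitrary times.*

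(ii) *Let $0=t_0<t_1<\cdots$, and let $h_k$ be the depth of $i$ in the union of the graphs $\Gamma_t$, $t_k\le t<t_{k+1}$. If $\sum_k\epsilon(t_{k+1})^{h_k}=\infty$, then $P(X(t)=i)\to0$ from every initial state.*

PROOF. Adding edges can only decrease $d_t$, which proves (i).

For (ii), suppose that some admissible sequence $(A_t)$ makes the sum in (4.5) finite. Assign the price $\epsilon(t)^{J(x)-J(i)}$ to each entry of $x$ into the set, or exit from it, at step $t$. An exit forces $d_t\le J(x)-J(i)$, so exits have finite total price. Each entry of $x$ after the first follows a distinct exit of at least the same price. Entries thus have finite total price as well.

When $h_k<\infty$, choose a path realizing this depth. If a state of the path enters or exits during the $k$th interval, the price is at least $\epsilon(t_{k+1})^{h_k}$. Otherwise, some edge of the path leads from $A_t$ to $A_{t+1}^c$ at a time $t$ of the interval when it is available, and then $d_t\le h_k$. Summing over $k$ gives $\sum_k\epsilon(t_{k+1})^{h_k}<\infty$, a contradiction. ■

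For a fixed graph and unit intervals, (ii) is Hajek's condition [8]. Proposition 4.1 also covers the annealing chains of [17, §4] whose structure is irreducible. To see this, obtain $R$ by normalizing the rows of $(\epsilon^{\alpha_{ij}})$. The exponents in [17] are integers, so the invariant distribution of $R$ is a rational function of $\epsilon$, and BV holds for monotone schedules. For that case [17] provides a finite algorithm, whereas (4.1) involves the entire sequence of structures.

Sufficient conditions for annealing with general acceptance probabilities are given in [1], and merging estimates for monotone invariant measures in [11]. Sequences of sets crossed by a finite total flow, and the martingale method of finding them, go back to Blackwell [2] and the decomposition-separation theorem [14]. There the flow is measured with the actual distribution of the chain, which is usually unknown. Bolouki and Malhamé [3] obtain an explicit ergodicity criterion when that distribution can be kept bounded away from zero. Condition (4.1) uses prescribed weights, which may tend to zero at different rates and need only be approximately invariant.

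We end with two examples of Metropolis chains on $\{0,1,2\}$ with $J(x)=x$. The first shows that the sets $A_t$ must be allowed to move. In round $k\ge2$, let $\epsilon=k^{-2}$. Propose the edge $\{1,2\}$ for $k$ steps and then the edge $\{0,2\}$ for $k$ steps, always with probability $1/2$. Each edge is available half of the time. For $i=1$, both constant choices $\{1\}$ and $\{1,2\}$ make the sum in (4.5) diverge. However, we can add state 2 to the set at the start of each round and remove it at the first step of the second half. This costs $k^{-2}$ per round, so the algorithm fails to converge.

The second example shows that, without BV, no criterion in terms of orders of magnitude exists. Its dependence on a geometric decay rate resembles a construction in [7]. Fix $q\in\{1/2,3/4\}$, and let round $k\ge2$ consist of:

1. one step with $\epsilon=k^{-1/2}$, proposing the edge $\{1,2\}$ with probability $q$;
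2. $n_k=\lceil\frac12\log_2k\rceil$ steps with $\epsilon=k^{-2}$ and the same proposal;
3. one step with $\epsilon=k^{-2}$, proposing the edge $\{0,2\}$ with probability one.

Both chains satisfy EQ with $K=1$ and the same weights, and their transition probabilities agree within a factor of 2. A round begun at state 1 ends at state 0 with probability
$$r_k=qk^{-1/2}(1-q-qk^{-2})^{n_k}+O(k^{-2}),$$
and otherwise ends at state 1. State 0 is left in round $k$ with probability at most $k^{-4}$, and hence only finitely often. For $q=1/2$ we have $r_k\asymp1/k$, so the chain is eventually at the global minimum almost surely. For $q=3/4$ we have $r_k\asymp k^{-3/2}$, so the chain started at state 1 has positive probability of never reaching it.
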